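\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\oz}{\overline{z}}
\newcommand{\tq}{\widetilde{q}}

\begin{document}

\begin{center}
{\Large\textbf{A Coupling Proof of the Low Noise Limit for Particle Filters with Linear Observations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the particle filters (PFs) of Zhumekenov, Beskos, Crisan, Jasra and Kantas for state-space models whose observations are linear in the state and carry little or no noise. Their main result is that the $\mathbb{L}_r$-error of the low noise PF tends to that of the degenerate noise PF as the noise vanishes. We give a short proof by coupling: the two PFs can be run together so that, once the noise is small enough, they make exactly the same draws. The proof needs neither the joint density of the particle system nor the assumption on the proposals that was used to dominate this density. The result therefore extends to additive Gaussian models with optimal proposals, for which that assumption can fail.
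\end{abstract}

\section{Introduction}

In filtering, one tracks a hidden Markov chain $\{X_n\}_{n\geq0}$ by computing the law of its current state given the data $Y_1,\dots,Y_n$ received so far. Particle filters (PFs) approximate this law with $N$ samples that are repeatedly propagated, weighted and resampled; see \cite{delmoral} for their theory. This article concerns data of the form
\begin{equation}\label{eq:obs}
Y_n=A_nX_n+\Delta^{1/2}\epsilon_n,
\end{equation}
with $\Delta$ either small (low noise) or zero (degenerate noise). The likelihood then concentrates near an affine subspace, which particles drawn from the hidden dynamics rarely approach.

Zhumekenov, Beskos, Crisan, Jasra and Kantas \cite{source} overcome this by treating \eqref{eq:obs} as a constraint and running a PF in coordinates on its solution set. Their main result \cite[Proposition 3.1]{source} states that, for fixed $n$ and $N$, the $\mathbb{L}_r$-error of this PF converges as $\Delta\downarrow0$ to the error of the corresponding PF at $\Delta=0$. Their proof, which is the only one we know of, has two parts. The first dominates the smoothing density, passes to the limit and integrates out the noise coordinates. The second writes down the joint density of all particles and ancestors, finds its limit and a dominating function, and integrates the noise coordinates out of a sum over all genealogies. Both dominating functions come from a uniform bound on the ratio of the proposal densities.

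We replace these calculations by one observation. Suppose that the degenerate noise PF has drawn $\xi$ from a density $g^{\star}$, and that the low noise PF must draw from $g^{\Delta}$. It may reuse $\xi$ whenever an independent uniform variable $U\in(0,1)$ is at most $g^{\Delta}(\xi)/g^{\star}(\xi)$. If this ratio tends to one, then $\xi$ is reused for all small $\Delta$. A PF makes only finitely many draws, so the two runs eventually coincide. The same observation deals with the exact filter, which is a ratio of expectations over a run with a single particle.

This gives the following.
\begin{itemize}
\item[(i)] A proof of \cite[Proposition 3.1]{source} that looks at one draw at a time and uses only the bounded convergence theorem. It does not require the bound on the ratio of the proposals (Proposition \ref{prop:main}).
\item[(ii)] As a by-product, the same limit for additive Gaussian models with optimal proposals. The discarded bound fails for some of these, including the linear Gaussian example of \cite{source} (Proposition \ref{prop:gauss}).
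\end{itemize}

The tools are classical. The reuse rule is the maximal coupling \cite{lindvall}. The fact that pointwise convergence of densities can be realized as eventual equality of random variables is the coupling form of Scheff\'e's lemma \cite{scheffe}; see Thorisson \cite[Chapter 1]{thorisson}. We include the short proof of what we use. Step-by-step couplings of particle systems appear in \cite{chopin,mlpf}. Closest in method are \cite{lindholm,cardoso}, where maximal couplings show that particle Gibbs kernels are Lipschitz in a parameter. Our contribution is to apply this device to the low noise limit. Among related results, \cite{smcmc} treats the low noise limit of sequential Markov chain Monte Carlo, \cite{beh} couples noiseless PFs across time discretizations, and \cite{gerber} gives time-uniform perturbation bounds for Feynman--Kac models under local minorization conditions. None of these results is used below.

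Section \ref{sec:model} recalls the model and the two PFs. Section \ref{sec:res} states the results and Section \ref{sec:conc} offers some closing comments. All proofs are in Appendix \ref{app}; that of the main result is contained in Appendices \ref{app:lem} and \ref{app:main}.

\section{Modeling and Filtering}\label{sec:model}

\subsection{State-Space Model}

The setting is that of \cite[Section 3.1]{source}. The hidden chain starts at a given $x_0\in\R^{d_x}$ and has positive Lebesgue transition densities $f_k(x|x')$. In \eqref{eq:obs}, $A_k\in\R^{d_y\times d_x}$ has full row rank, $1\leq d_y<d_x$, and the independent noises $\epsilon_k$ have positive Lebesgue densities $p_k$. The data $y_1,y_2,\dots$ are fixed.

Choose $x_k^{\star}$ with $A_kx_k^{\star}=y_k$, let the columns of $V_k$ be an orthonormal basis of $\ker(A_k)$, and put $B_k=A_k^{\top}(A_kA_k^{\top})^{-1}$. We split each $\tz\in\R^{d_x}$ as $\tz=(z,\oz)\in\R^{d_x-d_y}\times\R^{d_y}$ and set
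\begin{equation}\label{eq:u}
u_k^{\star}(z)=x_k^{\star}+V_kz,\qquad
u_k^{\Delta}(\tz)=u_k^{\star}(z)-\Delta^{1/2}B_k\oz,
\end{equation}
with $u_0^{\star}\equiv x_0$ and $u_0^{\Delta}\equiv x_0$. The solutions $(x,\epsilon)$ of $y_k=A_kx+\Delta^{1/2}\epsilon$ are the pairs $(u_k^{\Delta}(\tz),\oz)$. In \cite{source} the two entries of this pair are written $u_k^{\Delta}(\tz,x)$ and $u_k^{\Delta}(\tz,\epsilon)$.

In these coordinates, the low noise and degenerate noise smoothing densities are
\begin{equation}\label{eq:targets}
\begin{aligned}
\pi_n^{\Delta}(\tz_{1:n})&\propto\prod_{k=1}^np_k(\oz_k)\,f_k\big(u_k^{\Delta}(\tz_k)\,|\,u_{k-1}^{\Delta}(\tz_{k-1})\big),\\
\pi_n^{\star}(z_{1:n})&\propto\prod_{k=1}^nf_k\big(u_k^{\star}(z_k)\,|\,u_{k-1}^{\star}(z_{k-1})\big).
\end{aligned}
\end{equation}
Let $\mathtt{B}_b(\R^{d_x-d_y})$ be the set of bounded measurable real functions on $\R^{d_x-d_y}$. For $\varphi$ in this set, $\pi_n^{\Delta}(\varphi)$ and $\pi_n^{\star}(\varphi)$ denote the expectations of $\varphi(z_n)$ under the two densities. We also write $\varphi(\tz)$ for $\varphi(z)$.

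\subsection{Particle Filters}

Let $\tq_k^{\Delta}$ and $q_k^{\star}$ be positive Markov transition densities on $\R^{d_x}$ and $\R^{d_x-d_y}$ respectively. The associated weights are
\begin{equation}\label{eq:weights}
w_k^{\Delta}(\tz',\tz)=\frac{p_k(\oz)\,f_k\big(u_k^{\Delta}(\tz)\,|\,u_{k-1}^{\Delta}(\tz')\big)}{\tq_k^{\Delta}(\tz|\tz')},
\qquad
w_k^{\star}(z',z)=\frac{f_k\big(u_k^{\star}(z)\,|\,u_{k-1}^{\star}(z')\big)}{q_k^{\star}(z|z')}.
\end{equation}
For $k=1$ the primed argument stands for $x_0$. The \emph{low noise PF} is Algorithm \ref{alg} with $(q_k,w_k)=(\tq_k^{\Delta},w_k^{\Delta})$, and the \emph{degenerate noise PF} is Algorithm \ref{alg} with $(q_k,w_k)=(q_k^{\star},w_k^{\star})$. Their particles, weights, outputs and expectations carry the superscripts $\Delta$ and $\star$ respectively.

\begin{algorithm}[ht]
\caption{Particle Filter up to Time $n$}\label{alg}
\begin{algorithmic}[1]
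\State Put $Z_0^i=x_0$ and $a_0^i=i$. Throughout, $i$ ranges over $\{1,\dots,N\}$.
\For{$k=1,\dots,n$}
\State \textbf{Propagate:} draw $Z_k^i\sim q_k(\cdot\,|Z_{k-1}^{a_{k-1}^i})$, independently over $i$.
\State \textbf{Weight:} put $W_k^i=w_k(Z_{k-1}^{a_{k-1}^i},Z_k^i)$ and $\rho_k^i=W_k^i/\sum_{s=1}^NW_k^s$.
\State \textbf{Resample:} if $k<n$, draw $a_k^i$ with probabilities $(\rho_k^1,\dots,\rho_k^N)$, independently over $i$.
\EndFor
\State Return $\pi_n^N(\varphi)=\sum_{i=1}^N\rho_n^i\,\varphi(Z_n^i)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence from Low to Degenerate Noise}\label{sec:res}

\subsection{The Convergence Result}

Fix $\overline{\Delta}>0$ and let $\Delta\in(0,\overline{\Delta}]$. The conditions of \cite{source}, with their original numbering, are as follows.
\begin{itemize}
\item[(\textbf{A1})] For each $k\in\mathbb{N}$ there is a $C_k<\infty$ such that:
\begin{enumerate}
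\item $\tq_k^{\Delta}(\tz|\tz')\to p_k(\oz)\,q_k^{\star}(z|z')$ as $\Delta\downarrow0$, for all $(\tz',\tz)$;
\item $(\epsilon,x',x)\mapsto p_k(\epsilon)f_k(x|x')$ is continuous;
\item $\tq_k^{\Delta}(\tz|\tz')\leq C_k\,p_k(\oz)\,q_k^{\star}(z|z')$ for all $(\Delta,\tz',\tz)$;
\item $w_k^{\Delta}(\tz',\tz)\leq C_k$ for all $(\Delta,\tz',\tz)$.
\end{enumerate}
\end{itemize}
Conditions 1 and 2 suffice to couple the algorithms. Condition 4 enters once, in the convergence of the exact filters. Condition 3 is not used and is listed only for comparison. The next statement, proved in Appendix \ref{app:main}, contains \cite[Proposition 3.1]{source}, where all four conditions are assumed and $r\in\mathbb{N}$.

\begin{prop}\label{prop:main}
Assume conditions 1, 2 and 4 of (A1). For all $n,N\in\mathbb{N}$, $r\in(0,\infty)$ and $\varphi\in\mathtt{B}_b(\R^{d_x-d_y})$,
$$
\lim_{\Delta\downarrow0}\E^{\Delta}\left[\left|\pi_n^{\Delta,N}(\varphi)-\pi_n^{\Delta}(\varphi)\right|^r\right]^{1/r}
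=\E^{\star}\left[\left|\pi_n^{\star,N}(\varphi)-\pi_n^{\star}(\varphi)\right|^r\right]^{1/r}.
$$
\end{prop}

\begin{rem}\label{rem:main}
The proof shows more. Along any sequence $\Delta\to0$ the PFs can be coupled so that, almost surely, their ancestors and $z$-coordinates up to time $n$ are eventually identical. This explains why $\varphi$ need not be continuous. Unlike condition 3, condition 4 cannot simply be deleted; Appendix \ref{app:ex} gives an example.
\end{rem}

\subsection{Additive Gaussian Noise}\label{sec:gauss}

Suppose that $X_k=F_k(X_{k-1})+\nu_k$ with $F_k$ continuous, and that the noises $\nu_k\sim\mathcal{N}_{d_x}(0,\Omega_k)$ and $\epsilon_k\sim\mathcal{N}_{d_y}(0,\Sigma_k)$ are independent with positive definite covariances. The \emph{optimal proposals} of \cite[Section 3.2]{source} are the numerators in \eqref{eq:weights}, normalized to be densities in $\tz$ and $z$ respectively. The following is proved in Appendix \ref{app:gauss}.

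\begin{prop}\label{prop:gauss}
For this model with the optimal proposals, conditions 1, 2 and 4 of (A1) hold, so Proposition \ref{prop:main} applies. Condition 3 fails if $d_y=1$ and, for all $k$, $\Sigma_k=1$, $A_k=A$ and $F_k(x)=\beta x$ with $\beta\neq0$.
\end{prop}

\begin{rem}
The first model of \cite[Section 5.1]{source} has this form, with $\beta=0.9$. It is therefore covered by Proposition \ref{prop:main}, although it does not satisfy all of (A1).
\end{rem}

\section{Conclusions}\label{sec:conc}

The low noise PF inherits the error of the degenerate noise PF because, under a suitable coupling, it eventually makes the same draws. This needs only pointwise convergence of the proposals and weights. As in \cite{source}, the limit is taken with $n$ and $N$ fixed and comes without a rate. A quantitative version would require an estimate of the probability that a draw is not reused, and hence further regularity of the model.

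\appendix

\section{Proofs and Auxiliary Material}\label{app}

It is enough to prove Proposition \ref{prop:main} along an arbitrary sequence $\Delta\to0$ in $(0,\overline{\Delta}]$, which we now fix. The word \emph{eventually} means for all terms of this sequence beyond some index, which may be random.

\subsection{Coupling a Single Draw}\label{app:lem}

Let $g^{\star}$ and the $g^{\Delta}$ be positive probability densities with respect to a common measure (below, Lebesgue or counting measure). Draw $\xi^{\star}\sim g^{\star}$ and, independently, $U$ uniform on $(0,1)$. For each $\Delta$,
\begin{equation}\label{eq:rule}
\text{put }\xi^{\Delta}=\xi^{\star}\text{ if }U\leq\frac{g^{\Delta}(\xi^{\star})}{g^{\star}(\xi^{\star})},
\quad\text{and otherwise draw }\xi^{\Delta}\text{ with density}\propto(g^{\Delta}-g^{\star})^{+}.
\end{equation}
If $g^{\Delta}=g^{\star}$ almost everywhere, simply put $\xi^{\Delta}=\xi^{\star}$.

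\begin{lem}\label{lem}
Each $\xi^{\Delta}$ has density $g^{\Delta}$. If $g^{\Delta}\to g^{\star}$ pointwise, then $\xi^{\Delta}=\xi^{\star}$ eventually.
\end{lem}

\begin{proof}
The first case of \eqref{eq:rule} contributes $\min(g^{\Delta},g^{\star})$ to the density of $\xi^{\Delta}$. The second has probability $1-\int\min(g^{\Delta},g^{\star})=\int(g^{\Delta}-g^{\star})^{+}$, so it contributes $(g^{\Delta}-g^{\star})^{+}$. The sum is $g^{\Delta}$. Under pointwise convergence the ratio in \eqref{eq:rule} tends to $1$, and $U<1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
By \eqref{eq:u}, $u_k^{\Delta}(\tz)\to u_k^{\star}(z)$. Apply condition 2 to the numerator of $w_k^{\Delta}$ and condition 1 to its denominator. The factors $p_k(\oz)$ cancel, leaving
\begin{equation}\label{eq:wlim}
w_k^{\Delta}(\tz',\tz)\to w_k^{\star}(z',z)>0\qquad\text{for all }(\tz',\tz).
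\end{equation}

\emph{The coupling.} Attach to each time-$k$ particle of the degenerate noise PF an independent label $\oz\sim p_k$, which the algorithm ignores. Its labelled particles are then drawn from $p_k(\oz)q_k^{\star}(z|z')$, the limit in condition 1. Every PF makes $(2n-1)N$ draws, each a particle or an ancestor. Make them one at a time, for all the PFs together, by applying \eqref{eq:rule} with fresh random numbers to their conditional densities given the past. By Lemma \ref{lem}, each PF has its correct law.

Suppose that the draws made so far eventually agree with those of the labelled PF. Then the conditional density of the next draw converges pointwise to that of the labelled PF, by condition 1 for a particle and by \eqref{eq:wlim} for an ancestor. By Lemma \ref{lem}, the next draw eventually agrees too. By induction, almost surely all $(2n-1)N$ draws eventually agree. Together with \eqref{eq:wlim}, this shows that almost surely, for all $i$ and $k\leq n$,
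\begin{equation}\label{eq:as}
\varphi(Z_n^{\Delta,i})\to\varphi(Z_n^{\star,i}),\qquad W_k^{\Delta,i}\to W_k^{\star,i}>0.
\end{equation}

\emph{One particle.} When $N=1$, the particle is a Markov chain whose transitions are the proposals. By \eqref{eq:weights}, each factor in \eqref{eq:targets} is a proposal times a weight. Hence
$$
\pi_n^{\Delta}(\varphi)
=\frac{\E\big[\varphi(Z_n^{\Delta,1})\prod_{k=1}^nW_k^{\Delta,1}\big]}{\E\big[\prod_{k=1}^nW_k^{\Delta,1}\big]}
\;\longrightarrow\;
\frac{\E\big[\varphi(Z_n^{\star,1})\prod_{k=1}^nW_k^{\star,1}\big]}{\E\big[\prod_{k=1}^nW_k^{\star,1}\big]}
=\pi_n^{\star}(\varphi)
$$
by \eqref{eq:as}, condition 4 and bounded convergence. Both denominators lie in $(0,C_1\cdots C_n]$.

\emph{$N$ particles.} For any $N$, \eqref{eq:as} gives $\pi_n^{\Delta,N}(\varphi)\to\pi_n^{\star,N}(\varphi)$ almost surely. Therefore
$$
\big|\pi_n^{\Delta,N}(\varphi)-\pi_n^{\Delta}(\varphi)\big|^r\longrightarrow\big|\pi_n^{\star,N}(\varphi)-\pi_n^{\star}(\varphi)\big|^r\qquad\text{almost surely}.
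$$
These variables are at most $(2\sup|\varphi|)^r$, so bounded convergence completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

\begin{proof}
Condition 2 holds because $F_k$ is continuous. Let $\phi_k$ and $\psi_k$ be the Gaussian densities of $\nu_k$ and $A_k\nu_k$. The change of variables $\nu=V_kz+B_ks$, in which $s=A_k\nu$, gives
$$
\int\phi_k(b+V_kz)\,dz=c_k\,\psi_k(A_kb)\quad\text{for all }b\in\R^{d_x},\qquad c_k=|\det[V_k,B_k]|^{-1}.
$$
Under the optimal proposals each weight is the integral of its numerator, so
\begin{align}
w_k^{\Delta}(\tz',\tz)&=c_k\int p_k(\epsilon)\,\psi_k\big(y_k-\Delta^{1/2}\epsilon-A_kF_k(u_{k-1}^{\Delta}(\tz'))\big)\,d\epsilon,\label{eq:wopt}\\
w_k^{\star}(z',z)&=c_k\,\psi_k\big(y_k-A_kF_k(u_{k-1}^{\star}(z'))\big).\nonumber
\end{align}
Since $\psi_k$ is bounded, condition 4 holds. Since it is also continuous, bounded convergence gives $w_k^{\Delta}\to w_k^{\star}>0$ pointwise. Solving \eqref{eq:weights} for the proposals then yields condition 1.

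In the special case, let $k\geq2$. Under $\tq_k^{\Delta}(\cdot|\tz')$, the coordinate $\oz$ has density proportional to the integrand in \eqref{eq:wopt}. As $Au_{k-1}^{\Delta}(\tz')=y_{k-1}-\Delta^{1/2}\oz'$, this density is Gaussian with mean
$$
\frac{\Delta^{1/2}(y_k-\beta y_{k-1})+\beta\Delta\,\oz'}{A\Omega_kA^{\top}+\Delta}.
$$
For each $\Delta>0$ the mean is unbounded in $\oz'$. Condition 3 would bound its absolute value by $C_k\int|\epsilon|\,p_k(\epsilon)\,d\epsilon$, so that condition fails.
\end{proof}

\subsection{On the Bound for the Weights}\label{app:ex}

We give the example announced in Remark \ref{rem:main}. Take $d_x=2$, $d_y=1$, $A_k=(1,0)$, $y_k=0$, $x_k^{\star}=0$ and $V_k=(0,1)^{\top}$. With $\phi$ the standard normal density, put $p_k=\phi$ and
$$
f_k\big((s,z)\,|\,x'\big)=\tfrac12\,\phi(s)\big\{\phi(z)+\phi(z-s^{-2})\big\},
$$
where the last term is zero at $s=0$. This is a positive continuous probability density. With $q_k^{\star}(z|z')=\phi(z)$ and $\tq_k^{\Delta}(\tz|\tz')=\phi(\oz)\phi(z)$, conditions 1, 2 and 3 hold.

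Let $n=N=1$ and $\varphi(z)=\mathbf{1}\{z>0\}$. Both estimators are Bernoulli with mean $1/2$, and $\pi_1^{\star}(\varphi)=1/2$. Under $\pi_1^{\Delta}$ we have $\oz\sim\mathcal{N}_1(0,(1+\Delta)^{-1})$, and the law of $z$ given $\oz$ is an equal mixture of $\mathcal{N}_1(0,1)$ and $\mathcal{N}_1((\Delta\oz^2)^{-1},1)$. Hence $\pi_1^{\Delta}(\varphi)\to3/4$. The mean squared error of the low noise PF thus tends to $5/16$, while that of the degenerate noise PF is $1/4$.

\end{document}
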